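# Parallel-in-Time Particle Filtering in Constant Span, with Exact Termination in Logarithmic Span

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a hidden Markov model is computed by a recursion with one step per observation. Briand and Grubmüller proved that a parallel-in-time iteration evaluates this recursion, to a fixed tolerance, in a span independent of the number $N$ of observations. Their result assumes a finite basis for the latent density, and they left open whether particle filters can be treated. We show that they can. With a suitable use of stored random numbers, the iteration converges to the ordinary sequential filter with $M$ particles, for every observation record. Its span is independent of $N$ and $M$ once $M$ is at least of order $\log N$. Moreover, with high probability its output becomes *identical* to the sequential one after a span of $O(\log NM)$, and this order is optimal. Only the last stage of each transition needs a density that can be evaluated. If no density is available at all, exact reproduction requires linear span.

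---

Inference on partially observed dynamics relies on Bayesian filtering, in which each step needs the result of the one before. The span of the computation, that is, the number of filter steps that must be run one after another, therefore equals the record length $N$.

Briand and Grubmüller [1] cut the record into blocks, filter all blocks at once from trial densities, and repeat with each block restarted from the output of its predecessor. Their Proposition P1 shows that this parallel-in-time (PinT) iteration reaches any fixed tolerance in $O(1)$ span. It assumes a transition density bounded above and below, and latent densities expanded in a finite basis. The cost of that basis confines the method to one or two latent dimensions. They ask whether it can be adapted to particle filters [2,3], and from there to models that can only be simulated.

Stability of the exact filter [4] does not answer this question. Two particle filters may approximate the same density while sharing no particle. Closeness in the weak sense is also insufficient for particle MCMC [5], whose validity requires an exactly unbiased likelihood estimate.

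Existing parallel particle methods [6,7] reach logarithmic span by drawing all particles from proposals fixed in advance, so they compute a different estimator from the sequential filter. Couplings of pairs of particle filters have been studied in [8,9,10]. The closest result is that of Karjalainen, Lee, Singh and Vihola [10, Theorem 3.1]. Under strong mixing and bounded likelihoods, the laws of two $M$-particle filters are within $(1-c)^{\lfloor n/(c'\log M)\rfloor}$ in total variation after $n$ steps. Applied to $N$ blocks, this bound calls for $n$ of order $\log N\log M$. It also compares laws, whereas PinT needs one computable random map that merges inputs without knowing which other input it will receive.

Here we analyze such a map and extend the four clauses of Proposition P1 to particle filters. We add a conclusion with no counterpart in [1]: exact termination in logarithmic span. Rerunning segments of a chain with stored random numbers until they coalesce is an idea of Neal [11], and our sampler is the correlated sampling scheme of [12,13]. The new ingredient is a proof that the number of disagreeing particles contracts, however strongly a single step may amplify it.

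## 1 Results

### 1.1 Particle block filter

Each new particle is drawn by rejection from the predictive mixture of the whole previous cloud. The proposals and uniform variables are stored and reused in every iteration (Methods). This does not change the law of the particle filter.

If two clouds disagree in $D$ particles, the difference between their mixtures has two parts. The systematic part is forgotten at the rate of the exact filter. The random part has size about $\sqrt D/M$, and causes about $\sqrt D$ new disagreements. Hence $D$ falls geometrically to a level independent of $M$, and from there to zero.

### 1.2 Constant span and exact termination

Our main result is Proposition P2 (Supplementary Information S1.3). In the table, $\tau<1$ is the forgetting rate of the exact filter. The bounds in the last column hold with high probability over the stored random numbers.

| | Proposition P1 of [1] | Proposition P2 |
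|---|---|---|
| Representation | finite basis | $M$ particles, or the exact filter ($M=\infty$) |
| Observation record | arbitrary | arbitrary |
| Largest error after span $n$ | $O(\tau^n)$ | $O(\tau^n+M^{-1}\log N)$ |
| Span to a fixed tolerance | $O(1)$ | $O(1)$ if $M\gtrsim\log N$ |
| Proven span to identical output | $N$ | $O(\log NM)$ for finite $M$ |

No other use of the random numbers improves the order $\log NM$ (Proposition P3). The proof also gives the forgetting bound $C_*M\rho_*^{\,n}$ for the ordinary particle filter. Unlike the rate in [10], $\rho_*<1$ does not depend on $M$.

### 1.3 Models given by a simulator

The result applies when a transition consists of an arbitrary simulated stage followed by a stage with a known bounded density, such as the last substep of an Euler scheme on a bounded domain (Lemma S-1). Some access beyond simulation is necessary: with black-box draws alone, exact reproduction takes at least $(N-1)/2$ rounds (Proposition P4).

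## 2 Discussion

The PinT iteration does not need a basis. Its constants depend on the latent space only through bounds on mixing and on the weights.

Particles also change what convergence means. Disagreements are counted in integers, so geometric decay ends in equality. Run with zero tolerance, the algorithm always returns the sequential output, and only its runtime is random. It can therefore replace the sequential filter inside particle MCMC without altering the Markov chain.

The price is additional work. Every block is filtered several times, and a step costs more than $O(M)$ operations (Methods).

## 3 Methods

### 3.1 Model definition

The latent chain has a standard Borel state space $\mathcal X$, transition kernel $Q$ and initial law $\pi_0$. The record is fixed and need not come from the model. Write $\Psi_k$ for the likelihood function of the $k$-th observation, and set

$$R_k(x,dz)=Q(x,dz)\Psi_k(z),\qquad \Phi_k(\mu)=\frac{\mu R_k}{\mu R_k1},\qquad \Phi_{k,n}=\Phi_n\circ\dots\circ\Phi_{k+1}.$$

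The likelihood of the record is $\pi_0R_1\cdots R_N1$. A particle filter is specified by a factorization

$$R_k(x,dz)=\kappa(x,z)\,G_k(z)\,\nu_k(dz),\tag{1}$$

where $\nu_k$ is a probability measure that can be sampled, $G_k$ is a weight function, and $0\le\kappa\le A$.

Suppose $\kappa$ is the density of $Q$ with respect to the equilibrium law $P_{\rm eq}$. Then $\nu_k=P_{\rm eq}$ and $G_k=\Psi_k$ give the bootstrap filter [2]. Taking $\nu_k\propto\Psi_kP_{\rm eq}$ and $G_k$ constant gives the fully adapted filter [3].

### 3.2 Particle representation

Step $k$ uses $M_k$ particles. Its *seed* consists of variables $Z_{k,i,l}\sim\nu_k$ and $U_{k,i,l}\sim\mathrm{Unif}(0,1)$, for $i\le M_k$ and $l\ge1$. All these variables are independent.

> **ParticleStep**$_k(\mu)$
>
> 1. Put $r_\mu(z)=\int\kappa(x,z)\,\mu(dx)$.
> 2. For each $i\le M_k$, set $\xi^i=Z_{k,i,l}$, where $l$ is the first index with $A\,U_{k,i,l}\le r_\mu(Z_{k,i,l})$. If there is none, take $l=1$.
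> 3. Return $\displaystyle\hat\Phi_k(\mu)=\frac{\sum_iG_k(\xi^i)\delta_{\xi^i}}{\sum_iG_k(\xi^i)}$ and $\displaystyle\hat c_k=\frac{\nu_k(r_\mu)}{M_k}\sum_iG_k(\xi^i)$.

The likelihood estimate is $\prod_k\hat c_k$. For the bootstrap filter, $\nu_k(r_\mu)=1$ and the particles are independent draws from $\mu Q$, exactly as under multinomial resampling. In other cases, an unknown factor of $\hat c_k$ can be estimated without bias from further stored draws, which does not affect the particles.

**Remark (cost of a step).** Evaluating $r_\mu$ directly on a cloud of size $m$ costs $O(m)$ per acceptance test. This can be reduced. Average $\kappa(\xi,Z)/A$ over $b=1,2,4,\dots$ fresh draws $\xi$ from the cloud, and decide once the average differs from $U$ by more than $\sqrt{t/b}$. When $b>m$, evaluate exactly. By Hoeffding's inequality, each level errs with probability at most $2e^{-2t}$. Since $U$ is uniform, each level is inconclusive with probability at most $2\sqrt{t/b}$. The mean cost of a test is thus $O(\sqrt{tm})$, and it suffices to take $t$ logarithmic in the number of tests.

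### 3.3 Parallel-in-time iteration

Let $N=BL$. Block $\beta\in\{0,\dots,B-1\}$ contains steps $\beta L+1,\dots,(\beta+1)L$. The last step of each block uses $M$ particles, and the other steps use $\Lambda M$, for an integer $\Lambda\ge1$. The choice $\Lambda=1$ is the usual filter with a constant number of particles.

Let $p_0$ be $\pi_0$, or an empirical measure of draws from $\pi_0$. Choose trial measures $p^{(0)}_\beta$ for $\beta\ge1$. These choices are independent of the seeds, and $p_0^{\rm seq}=p_0^{(j)}=p_0$ for all $j$. With $\hat\Phi_{k,n}=\hat\Phi_n\circ\dots\circ\hat\Phi_{k+1}$, the sequential filter and the iteration of [1] are

$$p^{\rm seq}_{\beta+1}=\hat\Phi_{\beta L,(\beta+1)L}(p^{\rm seq}_\beta),\qquad p^{(j+1)}_{\beta+1}=\hat\Phi_{\beta L,(\beta+1)L}(p^{(j)}_\beta).\tag{2}$$

Both use the same seeds. As in [1], span is counted in filter steps, so $j$ iterations have span $jL$.

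---

# Supplementary Information

## S1 Convergence of the PinT particle filter

### S1.1 Setting and notation

All probabilities refer to the randomness of the algorithm. We write $\|\cdot\|$ for the total variation norm, so that two probability measures are at distance at most $2$. For a random variable $V$ and $s\ge1$, put $\|V\|_s=(\mathbb E|V|^s)^{1/s}$. The errors and increments are

$$E^{(j)}_\beta=\|p^{(j)}_\beta-p^{\rm seq}_\beta\|,\qquad \Delta^{(j)}_\beta=\|p^{(j)}_\beta-p^{(j-1)}_\beta\|,\qquad \delta^{(j)}=\max_\beta\Delta^{(j)}_\beta .$$

Finally, $b_{k,n}=R_{k+1}\cdots R_n1$, with $b_{n,n}=1$.

### S1.2 Assumptions

There are constants $A\ge2$ and $\tau\in[\frac12,1)$ with the following properties.

**(B1) Bounded sampler.** In (1), for all $x$ and $k$,

$$0\le\kappa\le A,\qquad \int\kappa(x,z)\,\nu_k(dz)\ge 1/A,\qquad 0<\sup G_k\le A\inf G_k<\infty .$$

**(B2) Forgetting of the exact filter.** For all $k\le n$ and all probability measures $\mu,\mu'$,

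$$\|\Phi_{k,n}(\mu)-\Phi_{k,n}(\mu')\|\le A\tau^{n-k},\qquad \sup b_{k,n}\le A\inf b_{k,n}.$$

The proof in [1] works under $0<P_{\rm eq}(\Psi_k)<\infty$ and the envelope condition

$$\varepsilon P_{\rm eq}\le Q(x,\cdot)\le\varepsilon^{-1}P_{\rm eq}\quad\text{for all }x,\tag{E}$$

where we may take $\varepsilon\le\frac12$. These imply (B1) and (B2), with the rate $\tau$ of [1] (Lemma S-1).

Throughout, $C$ denotes a constant bounded by a universal polynomial in $A$ and $1/(1-\tau)$. Its value may increase from line to line.

### S1.3 Statement of the result (Proposition P2)

**Proposition P2 (Constant span and exact termination).** *Assume (B1) and (B2). Let $N,L,M,\Lambda$ and the trial measures be arbitrary. Fix $\alpha\in(0,1)$ and put $\lambda=\log(eN/\alpha)$. Then the following hold, with clauses 2–4 valid simultaneously for all $j\ge1$ on an event of probability at least $1-\alpha$.*

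1. *Equivalence. For every value of the seeds, $p^{\rm seq}$ is the only fixed point. If $\delta^{(j)}=0$, which occurs by $j=B$, then pass $j$ has produced exactly the sequential particles, weights and likelihood estimate. That estimate is unbiased.*

2. *Convergence.* $\displaystyle\max_\beta E^{(j)}_\beta\le C\big(\tau^{jL}+\lambda/M\big)$.

3. *Constant span. If $\delta\in(0,1)$ and $M\ge C\lambda/\delta$, the rule $\delta^{(j)}\le\delta$ is met by iteration*
$$1+\Big\lceil\frac{\log(C/\delta)}{L\log(1/\tau)}\Big\rceil .$$

4. *A posteriori certificate.* $\displaystyle\max_\beta E^{(j)}_\beta\le C\big(\delta^{(j)}+\lambda\log(2M)/M\big)$.

5. *Exact termination. With $\rho=C(\tau^L+1/\Lambda)$, for every $j\ge1$,*
$$\mathbb P(p^{(j)}\ne p^{\rm seq})\le BM\rho^{\,j}.$$

6. *Exact termination at constant particle number. Let $\Lambda=1$, and suppose that $M\ge C$ or that $\kappa\ge1/A$. There are $C_*<\infty$ and $\rho_*<1$, depending only on $(A,\tau)$, such that for every $j\ge1$,*
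$$\mathbb P(p^{(j)}\ne p^{\rm seq})\le C_*BM\rho_*^{\,jL}.$$

**Remark (relation to P1).** Read $M=\infty$ as $\hat\Phi_k=\Phi_k$, and drop the terms containing $M$. Clauses 1–4 are then the total variation form of Proposition P1, up to the values of the prefactors.

**Remark (choice of $L$ and $\Lambda$).** In clause 5, take the least $L$ with $\tau^{L/2}\le1/(2C)$, and $\Lambda=\lceil\tau^{-L}\rceil\le8C^2+1$. Then $\rho\le\tau^{L/2}$. With probability at least $1-\alpha$, the sequential output is obtained and certified within span

$$2L+\frac{2\log(NM/\alpha)}{\log(1/\tau)}.$$

### S1.4 Structure of the proof

Section S1.5 verifies the assumptions for three classes of models. Section S1.6 compares two particle filters that share their seeds, and contains the main estimate, Lemma S-4. Section S1.7 applies that estimate to the iteration.

### S1.5 Mixing property

We use the following result of Le Gland and Oudjane [4], in the form of [1, Lemma S-4]. Suppose each of $n\ge0$ kernels $R$ satisfies $\varepsilon\nu\le R(x,\cdot)\le\varepsilon^{-1}\nu$ for all $x$, with a finite non-zero measure $\nu$ that may depend on the kernel. Then their normalized composition brings any two initial laws within distance

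$$\frac{8\log(1/\varepsilon)}{\tau_\varepsilon\log3}\;\tau_\varepsilon^{\,n},\qquad \tau_\varepsilon=\frac{1-\varepsilon^2}{1+\varepsilon^2}.\tag{3}$$

For $\varepsilon\le\frac12$, we have $\tau_\varepsilon\ge\frac35$, and the prefactor is at most $15/\varepsilon$.

**Lemma S-1 (Models covered).**

*(a) Under (E) and $0<P_{\rm eq}(\Psi_k)<\infty$, the fully adapted filter satisfies (B1), (B2) and $\kappa\ge1/A$, with $A=15/\varepsilon^2$ and $\tau=\tau_\varepsilon$.*

*(b) Suppose $0<\sup\Psi_k\le K\inf\Psi_k<\infty$ for all $k$, $Q$ has a bounded density $\kappa$ with respect to $P_{\rm eq}$, and $Q^m$ satisfies (E). Put $\varepsilon'=\varepsilon K^{-m}$. The bootstrap filter satisfies (B1) and (B2), with $A=\max\{\sup\kappa,\,25/\varepsilon'^2\}$ and $\tau=\tau_{\varepsilon'}^{1/m}$.*

*(c) Suppose (B2) holds, the likelihoods are as in (b), and*
$$Q(x,dz)=\int S(x,du)\,\kappa_2(u,z)\,\nu(dz).$$
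*Here $S$ is any Markov kernel, and $\kappa_2\le A$ is a transition density with respect to a probability measure $\nu$. Then the bootstrap filter for the pairs $(x,u)$ satisfies (B1) and (B2), with constants $2AK$ and $\tau$. It uses $S$ only through simulation.*

*Proof.* (a) Choose a density with $\varepsilon\le\kappa\le1/\varepsilon$, which gives (B1). For $k<n$, the function $b_{k,n}(x)$ is an integral of $\kappa(x,\cdot)$ against a fixed measure, so its values differ by a factor of at most $\varepsilon^{-2}$. Forgetting follows from (3) with $\nu=\Psi_kP_{\rm eq}$.

(b) Condition (B1) is immediate. Scale $\Psi_k$ into $[1,K]$. Any product of $m$ consecutive kernels $R_k$ then lies between $\varepsilon P_{\rm eq}$ and $K^m\varepsilon^{-1}P_{\rm eq}$. Applying (3) to the last $\lfloor(n-k)/m\rfloor$ such products gives forgetting. The values of $b_{k,n}$ differ by a factor of at most $K^m\varepsilon^{-2}$ if $n-k\ge m$, and at most $K^m$ otherwise.

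(c) The pair chain moves from $(x,u)$ to $(z,v)$ with density $\kappa_2(u,z)$ relative to $\nu(dz)S(z,dv)$, and has likelihood $\Psi_k(z)$. This gives (B1). After one step, its filter has the form $\mu(dz)S(z,dv)$, and from then on $\mu$ follows the original filter. Forgetting thus holds with the loss of one factor $1/\tau\le2$. For $k<n$, its function $b_{k,n}$ is an average of values of $\Psi_{k+1}b_{k+1,n}$ from the original model, and these differ by a factor of at most $AK$. ∎

### S1.6 From mixing to block forgetting

We begin with one step $k$ and two deterministic inputs $\mu,\mu'$. Primes denote quantities computed from $\mu'$. Put

$$\eta=\frac{r_\mu\,\nu_k}{\nu_k(r_\mu)},\qquad \hat\eta=\frac1{M_k}\sum_i\delta_{\xi^i},\qquad q=A\,\nu_k(|r_\mu-r_{\mu'}|),\qquad D=\#\{i:\xi^i\ne\xi'^i\}.$$

**Lemma S-2 (Shared sampler).** *The pairs $(\xi^i,\xi'^i)$ are i.i.d., with marginals $\eta$ and $\eta'$. Moreover,*

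$$\mathbb P(\xi^i\ne\xi'^i)\le1-\frac{\nu_k(r_\mu\wedge r_{\mu'})}{\nu_k(r_\mu\vee r_{\mu'})}\le q\le A^2\|\mu-\mu'\|,\tag{4}$$

$$\|\hat\Phi_k(\mu)-\hat\Phi_k(\mu')\|\le4AD/M_k.\tag{5}$$

*For $s\ge1$, $y=s/M_k$ and $|h|\le1$,*

$$\|D\|_s\le2M_kq+4s,\tag{6}$$

$$\|(\hat\eta-\eta)(h)\|_s\le2\sqrt y,\qquad \|(\hat\eta-\eta)(h)-(\hat\eta'-\eta')(h)\|_s\le8\big(\sqrt{qy}+y\big).\tag{7}$$

*Proof.* A proposal is accepted with probability $\nu_k(r_\mu)/A\ge A^{-2}$, so rejection sampling terminates almost surely and yields $\eta$. Different indices $i$ use independent variables.

Consider the first proposal accepted by at least one of the two runs. Both accept it with probability $\nu_k(r_\mu\wedge r_{\mu'})/\nu_k(r_\mu\vee r_{\mu'})$. The denominator is at least $1/A$, and $|r_\mu-r_{\mu'}|\le A\|\mu-\mu'\|$. This proves (4).

For (5), scale $G_k$ into $[1,A]$. The two unnormalized weighted clouds have mass at least $M_k$ and differ by at most $2AD$ in norm. After normalization they differ by at most $2\cdot2AD/M_k$.

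For independent bounded variables $V_i$, symmetrization and Khintchine's inequality give

$$\Big\|\sum_i(V_i-\mathbb EV_i)\Big\|_s\le2\sqrt s\,\Big\|\Big(\sum_iV_i^2\Big)^{1/2}\Big\|_s\le2\Big(s\,\Big\|\sum_iV_i^2\Big\|_s\Big)^{1/2}.$$

Taking $V_i=\mathbf 1\{\xi^i\ne\xi'^i\}$ yields

$$\|D\|_s\le M_kq+2\sqrt{s\|D\|_s}\le M_kq+\tfrac12\|D\|_s+2s,$$

which is (6). Taking $V_i=h(\xi^i)$ yields the first bound in (7). For the second, take $V_i=h(\xi^i)-h(\xi'^i)$, note that $\sum_iV_i^2\le4D$, and use (6). ∎

Each run makes a sampling error of order $M_k^{-1/2}$. The next lemma shows that the two errors nearly cancel when $q$ is small.

**Lemma S-3 (Difference of sampling errors).** *Let $0<\sup b\le A\inf b<\infty$ and $|\varphi|\le1$. Define*

$$F(\zeta)=\frac{\zeta(b\varphi)}{\zeta(b)},\qquad e(\mu)=F(\hat\Phi_k(\mu))-F(\Phi_k(\mu)).$$

*Then $\|e(\mu)-e(\mu')\|_s\le C(\sqrt{qy}+y)$, where $y=s/M_k$.*

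*Proof.* Scale $w=G_kb$ into $[1,A^2]$. By (1),

$$F(\Phi_k(\mu))=\frac{\eta(w\varphi)}{\eta(w)}=:c,\qquad F(\hat\Phi_k(\mu))=\frac{\hat\eta(w\varphi)}{\hat\eta(w)}.$$

Put $h=w(\varphi-c)/\eta(w)$, so that $\eta(h)=0$ and $|h|\le2A^2$. Then

$$e(\mu)=\frac{\eta(w)}{\hat\eta(w)}\,\hat\eta(h)=(\hat\eta-\eta)(h)-\frac{(\hat\eta-\eta)(h)\,(\hat\eta-\eta)(w)}{\hat\eta(w)}.$$

Since $\hat\eta(w)\ge1$, Cauchy–Schwarz and (7) at exponent $2s$ bound the $L^s$ norm of the last term by $Cy$. The same holds for $\mu'$.

The two linear terms differ by

$$\big[(\hat\eta-\eta)(h)-(\hat\eta'-\eta')(h)\big]+(\hat\eta'-\eta')(h-h').$$

By (7), the bracket has norm at most $C(\sqrt{qy}+y)$. Next, $|\eta(w)-\eta'(w)|$ and $|c-c'|$ are both at most $2A^2\|\eta-\eta'\|$. The coupling in (4) gives $\|\eta-\eta'\|\le2\min(q,1)\le2\sqrt q$. Hence $\sup|h-h'|\le C\sqrt q$, and (7) bounds the remaining term by $C\sqrt{qy}$. ∎

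Now start two runs at time $k_0$ from deterministic $\mu,\mu'$, with the same seeds. Write $\mu_k,\mu'_k$ for their states, and $q_k,D_k$ for the values of $q,D$ at step $k$. The variable $q_k$ depends only on the seeds before step $k$.

**Lemma S-4 (Two-run forgetting).** *Let $n>k_0$, and suppose $M_k\ge M_*$ for $k_0<k<n$. Then, for every $s\ge1$,*

$$\|q_n\|_s\le C\big(\tau^{n-k_0}\|\mu-\mu'\|+s/M_*\big).$$

*Proof.* Take $k_0=0$, and write $u=\|\mu-\mu'\|$, $y=s/M_*$ and $x_k=\|q_k\|_s$.

*Step 1: telescoping.* Fix $0\le t<n$ and $|f|\le1$. We use the decomposition of Del Moral and Guionnet [14],

$$\mu_t(f)=\Phi_{0,t}(\mu)(f)+\sum_{k=1}^t\Big[\Phi_{k,t}\big(\hat\Phi_k(\mu_{k-1})\big)(f)-\Phi_{k,t}\big(\Phi_k(\mu_{k-1})\big)(f)\Big].\tag{8}$$

For any probability measure $\zeta$,

$$\Phi_{k,t}(\zeta)(f)=\frac{\zeta(b_{k,t}\,g)}{\zeta(b_{k,t})},\qquad g(x)=\Phi_{k,t}(\delta_x)(f).$$

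By (B2), $g$ is a constant plus $A\tau^{t-k}\varphi$, for some $|\varphi|\le1$. The $k$-th summand of (8) is therefore $A\tau^{t-k}e(\mu_{k-1})$, with $e$ as in Lemma S-3.

For $k=0$, we combine the same representation with the identity

$$F(\mu)-F(\mu')=\frac{(\mu-\mu')\big(b\,(\varphi-F(\mu'))\big)}{\mu(b)}$$

to obtain $|\Phi_{0,t}(\mu)(f)-\Phi_{0,t}(\mu')(f)|\le2A^2\tau^tu$.

Subtract (8) for the two runs, and apply Lemma S-3 to each summand, conditionally on the earlier seeds. Since $\|\sqrt{q_k}\|_s\le\sqrt{x_k}$,

$$\|\mu_t(f)-\mu'_t(f)\|_s\le C\tau^tu+C\sum_{k=1}^t\tau^{t-k}\big(\sqrt{x_ky}+y\big).$$

*Step 2: closing the recursion.* Take $f=\kappa(\cdot,z)/A$ and integrate over $z$ against $\nu_{t+1}$. By Minkowski's inequality, $x_{t+1}$ is at most $A^2$ times the right-hand side above. After shifting the index and using $\tau\ge\frac12$, we obtain a polynomially bounded constant $C_1$ with

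$$x_t\le C_1\Big(\tau^tu+y+\sum_{k=1}^{t-1}\tau^{t-k}\sqrt{x_ky}\Big),\qquad1\le t\le n.\tag{9}$$

*Step 3: solving it.* Put

$$a_t=2C_1\tau^tu+\Big(2C_1+\frac{4C_1^2}{(1-\tau)^2}\Big)y.$$

Suppose $x_k\le a_k$ for all $1\le k<t$. Since $a_k\le\tau^{k-t}a_t$ and $\sum_{i\ge1}\tau^{i/2}\le2/(1-\tau)$,

$$C_1\sum_{k=1}^{t-1}\tau^{t-k}\sqrt{x_ky}\le\frac{2C_1}{1-\tau}\sqrt{a_ty}\le\frac{a_t}2+\frac{2C_1^2}{(1-\tau)^2}\,y.$$

Inserting this in (9) gives $x_t\le a_t$. The lemma follows by induction on $t$. ∎

**Corollary S-5 (Block bounds).** *For deterministic inputs, $n>k_0$ and $s\ge1$, with probability at least $1-e^{-s}$,*

$$\|\hat\Phi_{k_0,n}(\mu)-\hat\Phi_{k_0,n}(\mu')\|\le C\big(\tau^{n-k_0}\|\mu-\mu'\|+s/M\big).\tag{10}$$

*With $M_*$ as in Lemma S-4, there is a polynomially bounded constant $C_2\ge1$ such that*

$$\mathbb ED_n\le C_2M_n\big(\tau^{n-k_0}\|\mu-\mu'\|+1/M_*\big).\tag{11}$$

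*Proof.* Apply (5), and apply (6) conditionally on the seeds before step $n$. The left side of (10) then has $L^s$ norm at most $4A(2\|q_n\|_s+4s/M)$. Now use Lemma S-4 with $M_*=M$, and Markov's inequality in the form $\mathbb P(V>e\|V\|_s)\le e^{-s}$.

For (11), note that $\mathbb ED_n\le M_n\mathbb Eq_n$ by (4), and use Lemma S-4 with $s=1$. ∎

At constant particle number, (11) only brings $\mathbb ED_n$ down to a constant. To reach zero, we combine it with a minorization, using a Lyapunov function in the manner of [15].

**Lemma S-6 (Coalescence).** *Let $\Lambda=1$, and suppose that $M\ge32A^3C_2$ or that $\kappa\ge1/A$. There are $C_*<\infty$ and $\rho_*<1$, depending only on $(A,\tau)$, such that for all inputs and all $n\ge1$,*

$$\mathbb P(D_{k_0+n}>0)\le C_*M\rho_*^{\,n}.$$

*Proof.* Let $\mathcal F_k$ be generated by the seeds up to step $k>k_0$. The value $D_k=0$ is absorbing. Choose $m\ge1$ with $4AC_2\tau^m\le\frac14$. By (5) and (11),

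$$\mathbb E[D_{k+m}\mid\mathcal F_k]\le D_k/4+C_2 .$$

Suppose $D_k<4C_2$, and let $\bar q$ be the conditional probability that a given particle disagrees at step $k+1$. By (4) and (5), $M\bar q\le16A^3C_2$. Under either hypothesis, $1-\bar q\ge A^{-2}$: the first gives $\bar q\le\frac12$, and the second gives it through the first inequality of (4). Therefore

$$\mathbb P(D_{k+m}=0\mid\mathcal F_k)\ge(1-\bar q)^M\ge e^{-M\bar q/(1-\bar q)}\ge a:=e^{-16A^5C_2}.$$

Put $H=2C_2/a$ and $V(D)=D+H\,\mathbf 1\{D\ge1\}$. There are two cases.

- If $1\le D_k<4C_2$, then
$$\mathbb E[V(D_{k+m})\mid\mathcal F_k]\le D_k/4+C_2+(1-a)H\le(1-a/2)\,V(D_k).$$
- If $D_k\ge4C_2$, then
$$\mathbb E[V(D_{k+m})\mid\mathcal F_k]\le D_k/2+H\le\frac{2C_2+H}{4C_2+H}\,V(D_k).$$

So $\mathbb EV$ shrinks by a fixed factor $\rho_0<1$ every $m$ steps. Since $D_{k_0+1}\le M$ and zero is absorbing,

$$\mathbb P(D_{k_0+n}>0)\le(M+H)\rho_0^{\lfloor(n-1)/m\rfloor}.\qquad∎$$

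**Remark (forgetting of the particle filter).** None of these lemmas changes if $\kappa$ depends on $k$. By the coupling inequality, Lemma S-6 therefore bounds the $n$-step Dobrushin coefficient of the particle filter by $C_*M\rho_*^{\,n}$, under the assumptions of [10].

### S1.7 Algorithmic arguments

As in [1, Lemmas S-6 to S-8], induction on $m$ in (2) gives, for $0\le m\le\beta$,

$$p^{(j+m)}_\beta=\hat\Phi_{(\beta-m)L,\beta L}\big(p^{(j)}_{\beta-m}\big),\qquad p^{\rm seq}_\beta=\hat\Phi_{(\beta-m)L,\beta L}\big(p^{\rm seq}_{\beta-m}\big).\tag{12}$$

Taking $m=\beta$ shows that $p^{(j)}_\beta=p_\beta^{\rm seq}$ whenever $j\ge\beta$.

The states at boundary $\beta-m$, over all iterations, are jointly independent of the seeds after step $(\beta-m)L$. We may thus condition on the inputs in (12) and apply the results of Section S1.6.

**Proof of Proposition P2.**

*Clause 1.* The fixed-point equations are the sequential recursion in (2), which has exactly one solution. If $\delta^{(j)}=0$, then $p^{(j-1)}$ is a fixed point. Pass $j$ has then run every block on its sequential input, with the same seeds. Since $p^{(B-1)}=p^{\rm seq}$, this happens by $j=B$.

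For a given input $\mu$,

$$\mathbb E\big[\hat c_k\,\hat\Phi_k(\mu)(f)\big]=\nu_k(r_\mu)\,\eta(G_kf)=\mu R_kf.$$

Conditioning successively, from step $N$ back to step $1$, gives $\mathbb E\prod_k\hat c_k=\pi_0R_1\cdots R_N1$.

*Clause 2.* We apply (10), with $s=3\lambda$, to two families of input pairs:

- for $1\le j<\beta$, the pair $(p^{(0)}_{\beta-j},p^{\rm seq}_{\beta-j})$, propagated over $j$ blocks;
- for $j,m\ge1$ with $j+m\le\beta$, the pair $(p^{(j)}_{\beta-m},p^{(j-1)}_{\beta-m})$, propagated over $m$ blocks.

There are at most $2N^3$ cases, and $2N^3e^{-3\lambda}\le\alpha$. By (12), with probability at least $1-\alpha$,

$$E^{(j)}_\beta\le C\big(\tau^{jL}+\lambda/M\big),\qquad \Delta^{(j+m)}_\beta\le C\big(\tau^{mL}\delta^{(j)}+\lambda/M\big)\tag{13}$$

for all $j,m\ge1$ and all $\beta$. In the cases not listed, the left-hand sides vanish. The first bound is clause 2.

*Clause 3.* For $j\ge2$, the triangle inequality and (13) give

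$$\delta^{(j)}\le2C\big(\tau^{(j-1)L}+\lambda/M\big).$$

This is at most $\delta$ when $M\ge4C\lambda/\delta$ and $\tau^{(j-1)L}\le\delta/(4C)$. Enlarging $C$ gives the claim.

*Clause 4.* Let $m_0=\lceil\log M/(L\log(1/\tau))\rceil$, so that $\tau^{m_0L}\le1/M$ and $m_0\le C\log(2M)$. By (13),

$$E^{(j)}_\beta\le\sum_{m=1}^{m_0}\Delta^{(j+m)}_\beta+E^{(j+m_0)}_\beta\le\frac{C\,\delta^{(j)}}{1-\tau}+\frac{C(m_0+2)\lambda}{M}.$$

*Clause 5.* Fix $\beta>j$, and follow the two runs started at boundary $\beta-j$ from $p^{(0)}_{\beta-j}$ and $p^{\rm seq}_{\beta-j}$. Let $D_{[i]}$ be the number of disagreeing particles after $i$ blocks.

Over one block, (11) applies with $M_n=M$ and $M_*=\Lambda M$, because $M_*$ involves only the steps before the last. Put $\rho=4AC_2(\tau^L+1/\Lambda)$. For the first block,

$$\mathbb ED_{[1]}\le C_2(2M\tau^L+1/\Lambda)\le M\rho .$$

If $D_{[i]}=0$, then $D_{[i+1]}=0$. Otherwise $D_{[i]}\ge1$, and (5) gives

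$$\mathbb E[D_{[i+1]}\mid\text{past}]\le C_2\big(4A\tau^LD_{[i]}+1/\Lambda\big)\le\rho\,D_{[i]}.$$

Hence $\mathbb P(p^{(j)}_\beta\ne p^{\rm seq}_\beta)\le\mathbb ED_{[j]}\le M\rho^j$. A union bound over $\beta$ proves the clause.

*Clause 6.* Apply Lemma S-6 to the same two runs, with $n=jL$, and take a union bound over $\beta$. ∎

### S1.8 Limitations

**Constants.** The latent dimension does not appear in the bounds, but $A$ and $1/(1-\tau)$ usually grow quickly with it. Clauses 2–5 have constants polynomial in these quantities. In clause 6, our lower bound on $1-\rho_*$ is exponentially small in them.

**Scope.** Assumption (B2) excludes many models on unbounded spaces. The likelihood estimate is in general discontinuous in the model parameters, so it suits pseudo-marginal Metropolis–Hastings better than Hamiltonian Monte Carlo. We report no numerical benchmarks.

## S2 Lower bounds

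### S2.1 Logarithmic span is necessary for exact termination

Let $\mathcal X=\{-1,1\}$, with $P_{\rm eq}$ uniform and $\kappa(x,z)=1+xz/2$. Each observation either reveals the state or is blank, with probability $\frac12$ each. Condition (E) holds with $\varepsilon=\frac12$. We use the fully adapted filter, with trial measures $P_{\rm eq}$.

**Proposition P3 (Optimality).** *Implement the steps of this filter by any random maps that have the correct law and are independent across time. Let $1\le j\le B-2$ and $n=jL$. There is a record for which*

$$\mathbb P(p^{(j)}=p^{\rm seq})\le\min\Big\{\exp\Big(-2^{-n-1}\Big\lfloor\frac{B-1}{j+1}\Big\rfloor\Big),\ \frac{6\cdot4^n}{M}\Big\}.$$

*Exactness with probability $\frac12$ on every record thus requires span $\Omega(\min\{N,\log NM\})$.*

*Proof.* Let the record reveal the state $+1$ at the boundaries $c=1+i(j+1)$, $i\ge0$, and be blank elsewhere. At each such boundary, $p^{\rm seq}_c=\delta_{+1}$. By (12), $p^{\rm seq}_{c+j}$ and $p^{(j)}_{c+j}$ result from $n$ blank steps, started from $\delta_{+1}$ and from $P_{\rm eq}$.

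Let $S$ and $S'$ be the means of these two clouds. A blank step halves the cloud mean in conditional expectation, and has conditional variance at most $1/M$. Hence $\mathbb E(S-S')=2^{-n}$, and each of $S,S'$ has variance at most $4/(3M)$. Chebyshev's inequality gives

$$\mathbb P(S=S')\le\frac{16}{3M}\,4^n.$$

Since $|S-S'|\le2$, we also have $\mathbb P(S\ne S')\ge2^{-n-1}$. There are $\lfloor(B-1)/(j+1)\rfloor$ such windows with $c+j\le B-1$. They use disjoint seeds, so these events are independent. ∎

### S2.2 Simulation alone is not enough

A *black-box algorithm* works in $T$ rounds. In each round it chooses points $x$, using its own randomness and the earlier answers, and receives an independent draw from $Q(x,\cdot)$ for each. It has no other access to $Q$. The total number of calls is bounded, but the bound is arbitrary.

**Proposition P4 (Linear span for black boxes).** *Let $\mathcal X=[0,1)$, with $\pi_0=P_{\rm eq}$ uniform and $\Psi_k\equiv1$. Let $N\ge2$ and $M\ge1$. Suppose that, for every reversible $Q$ satisfying (E) with $\varepsilon=\frac12$, a black-box algorithm outputs particles $(\xi_k^i)_{k\le N,\,i\le M}$ with the joint law of the bootstrap filter started from $p_0=\pi_0$. Then $T\ge(N-1)/2$.*

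*Proof.* Divide $[0,1)$ into $2m$ equal cells. Let $\sigma$ equal $+1$ on half of the cells and $-1$ on the others. For $\theta\in(0,\frac12]$, the density

$$\kappa(x,z)=1+\theta\,\sigma(x)\sigma(z)$$

is admissible. The first cloud is i.i.d. uniform. Given a cloud, the expected sign of each new particle is $\theta$ times the average sign of that cloud. Hence

$$\mathbb E\big[\sigma(\xi^1_1)\sigma(\xi^1_N)\big]=\theta^{N-1}/M.\tag{14}$$

Let $\mathbb P_0$ be the law of a run of the algorithm when $\kappa\equiv1$. Join each query $x$ to its answer $z$ by an edge. Under $\mathbb P_0$, every answer is almost surely a new point, so the edges form a forest of depth at most $T$. Outputs that are neither queries nor answers count as isolated vertices.

By a change of measure, the left side of (14) equals

$$\mathbb E_0\Big[\sigma(\xi^1_1)\sigma(\xi^1_N)\prod_{\text{edges }(x,z)}\big(1+\theta\,\sigma(x)\sigma(z)\big)\Big].$$

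Average over a uniformly chosen balanced $\sigma$, and let $m\to\infty$. The signs at finitely many distinct points converge in law to independent fair signs. On expanding the product, the only term that survives is the one given by the path from $\xi_1^1$ to $\xi_N^1$, if there is such a path. Writing $d$ for its length, bounded convergence gives

$$\frac{\theta^{N-1}}{M}=\mathbb E_0\big[\theta^{d}\,;\ \xi^1_1\text{ and }\xi^1_N\text{ are connected}\big]\qquad\text{for all }\theta\in(0,\tfrac12].$$

The right side is a polynomial in $\theta$ of degree at most $2T$. Therefore $N-1\le2T$. ∎
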